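# Grassroots Federation without Stabilization: Fair Assemblies under Perpetual Change

Claude

*Autonomous unpublished manuscript*

## Abstract

In a grassroots federation, overlapping communities join and leave one another, and each is governed by a rotating assembly of $n$ members. Shapiro and Talmon gave a protocol that always grants each child community its share of seats, rounded down, and is fair to people and communities in the limit. Their theorem assumes that the federation eventually stops changing and that every non-leaf child has more than $n$ members. We remove both assumptions and give finite-time bounds. In our protocols, a member appointed in mid-term serves the remainder of that term.

When structural changes are independent of the lottery, our sortition protocol keeps the floors and gives everyone in a community the same chance of a seat at every instant. Over any time window, a person's deviation from her entitlement and a child's shortfall have exponential tails, on a scale independent of the window, the population and the changes. One setting of the protocol has scale $O(n)$ terms, and a change affecting an $\varepsilon$ fraction of the population unseats $O(\varepsilon n)$ members in expectation, which is optimal given equal chances. Another setting has the optimal scale of $O(1)$ terms, with a weaker bound on replacements. When changes may react to the assemblies, no protocol that keeps the floors has such a uniform bound. For that case we give a deterministic protocol with error $O(\sqrt{nT})$ after $T$ terms.

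## 1 Introduction

A large digital community is never at rest. People arrive and depart, and local groups form, overlap and realign. Shapiro and Talmon [16] proposed *grassroots federation* as a way to govern such communities. Communities are the nodes of a changing acyclic graph, and each is run by a small assembly whose members serve for a fixed term.

They ask for three properties. Each child community should always hold its proportional share of the parent's seats, rounded down. In the long run it should hold at least its unrounded share. Also in the long run, all members of a community should serve equally. Their main theorem states that their Greedy Fair Protocol (GFP) has all three properties, provided that the graph is eventually frozen and every non-leaf child has more than $n$ members. They suggest that frequent changes leave too little time to repair unfairness, and they leave convergence rates and finite-horizon fairness open.

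**The challenge is to be fair to a federation that keeps changing.** An assembly must be seated without knowing how long the present structure will last. A debt to a person or a child may have to be repaid under a quite different structure, with different floors. And a small change should not dissolve a sitting assembly.

**Our contribution.** We measure unfairness by *lag*, the service due minus the service received, counted in terms.

1. We **design** the Balanced Sortition Protocol, BSP($K$), where $K$ is a power of two. It needs neither stabilization nor a bound on the sizes of children.
2. We **prove** that, for changes independent of the lottery, BSP keeps all floors, gives exactly equal chances at every instant, and is almost surely fair in the limit. Each lag has exponential tails on the scale $O(1+n/\sqrt K)$ (Theorem 10).
3. We **show** that deterministic protocols, and protocols facing changes that react to past assemblies, cannot both keep the floors and have uniformly bounded lag (Proposition 1). Fairness in the limit remains possible for them (Theorem 11).

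The table summarizes the results. Lag bounds are two-sided for people and upper bounds for children, and $\varepsilon$ is the fraction of the population that a change affects.

| Protocol | Changes allowed | Lag after $T$ terms | Effect of a mid-term change |
|---|---|---|---|
| GFP [16] | finitely many; non-leaf children larger than $n$ | $o(T)$ | not analyzed |
| BSP(1) | any, independent of the lottery | $O(n)$ in expectation | $O(\varepsilon n)$ members unseated in expectation |
| BSP($K$), $K=\Theta(n^2)$ | any, independent of the lottery | $O(1)$ in expectation | assembly altered with probability $O(\varepsilon n^3)$ |
| Section 8 | any | at most $2\sqrt{n\lceil T\rceil}$ | at most one removal per affected person and per unit change of a floor |

Our protocols differ from GFP in one convention. Their terms follow a common calendar, so a mid-term substitute completes the current term, whereas in GFP she starts a new one.

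**Paper structure.** Section 2 reviews earlier work. Sections 3 and 4 describe the model, and Section 5 states the objectives. Section 6 constructs BSP and Section 7 analyzes it. Section 8 treats changes that react to the assemblies, and Section 9 lists open questions.

## 2 Related Work

*Federated Assemblies and Repeated Sortition.* The model and its three objectives are due to Shapiro and Talmon [16]. Halpern et al. [11] study a single draw in a fixed federation. They require equal selection probabilities, which [16] relaxes to a long-run condition and which we obtain at every instant. They also require parent assemblies to be drawn from child assemblies. Like [16], we do not. Kalayci and Micha [12] study representation across a sequence of panels drawn from a given population.

*Online Apportionment and Carpooling.* Cembrano et al. [9] apportion seats among $m$ disjoint parties in discrete rounds and show that the optimal deterministic deviation is $(m-1)/2$. In the two-person carpool problem [2], the deterministic deviation grows as $T^{1/3}$ when there are enough participants [5]. Randomization reduces the maximum deviation to $O((\log T)^{1/3})$ on inputs fixed in advance [14]. We must control people and overlapping groups together, under hard floors and in continuous time. Proposition 1 adapts the lower-bound argument of Ajtai et al. [2].

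*Online Discrepancy.* Alweiss, Liu and Sawhney [4] obtained logarithmic discrepancy for a fixed sequence of vectors signed online. Kulkarni, Reis and Rothvoss [13] made each prefix sum $O(1)$-subgaussian, and Aden-Ali [1] did so in linear time. We borrow from Liu, Sah and Sawhney [15] the idea of writing the error as the displacement of a stationary walk. We borrow from [1] and from Altschuler and Tikhomirov [3] the idea of coupling several Metropolis walks. These algorithms see a vector before signing it. Here the error is multiplied by a holding time that is unknown when the choice is made. Lemmas 4 and 5 handle unknown holding times, allow many options per choice, and keep the choice stable under small changes. In return they need $\ell_1$-bounded vectors and give exponential rather than Gaussian tails.

*Rounding.* We use unbiased rounding along cycles [10] and bit-by-bit rounding [17]; see [6] for dynamic rounding of matchings. The idea of repairing an explicit distribution as its marginals move comes from randomized paging [8]. The rule of Section 8 is an instance of Blackwell's approachability strategy [7].

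## 3 Model Overview

People are the leaves of a directed acyclic graph. The population of a community consists of the people below it, so two children of one parent may overlap. Edges may be added or removed at any time.

A person in a community of size $N\ge n$ earns an entitlement to service at rate $n/N$. She divides this rate equally among the children she belongs to, and this determines the children's entitlements. Service is delivered in whole seats, which change hands only when a term ends or the structure changes. We want delivered service to stay close to accumulated entitlement.

Assemblies of different communities do not constrain one another. We therefore describe everything for one non-leaf community $f$, and every such community runs its own copy of the protocol.

## 4 Evolving Federations

We take the term length as the unit of time, so term $j$ is $[j-1,j)$.

**Definition (History).** The *configuration* of $f$ at time $t$ consists of the nonempty finite populations $P_{t,v}$ of its finitely many children $v$. Their union is $P_t$. A *history* is a right-continuous, piecewise constant assignment of configurations to times $t\ge0$, with finitely many *changes* in every bounded interval.

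Every run of the transition system of [16] with finitely many events in bounded time yields a history. Events sharing a timestamp count as one change. Conversely, any history can be produced by letting single people join and leave the children, and letting the children join and leave $f$.

A change *affects* a person if it alters the set of children containing her. If it affects $c\ge1$ people and takes the population from $P$ to $P'$, its *size* is
$$\varepsilon=\frac{c}{\max(|P|,|P'|)}.$$

**Definition (Protocol).** A protocol maintains, without knowledge of the future, an assembly $M_t\subseteq P_t$ of size $k_t=\min(n,|P_t|)$. It may alter $M_t$ only at the start of a term or at a change.

Each alteration is a sequence of the Remove Member and Add Member events of [16] at one timestamp. As in GFP, reappointment is allowed. In a term without changes, all members serve the full term.

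A history is *oblivious* if it is fixed independently of the protocol's random choices. It is *reactive* if it may depend on past assemblies.

## 5 Fairness Objectives

### 5.1 Measures of Representation and Participation

For a person $p\in P_t$ and a child $v$ containing her, let
$$\mathrm{share}_t(p)=\frac{k_t}{|P_t|},\qquad \mathrm{share}_t(p,v)=\frac{\mathrm{share}_t(p)}{|\{u:p\in P_{t,u}\}|},\qquad \mathrm{share}_t(v)=\sum_{p\in P_{t,v}}\mathrm{share}_t(p,v).$$
These are the shares of [16] when $|P_t|\ge n$. For smaller populations we divide the $k_t$ existing seats among the children, since otherwise a floor could exceed the population.

Let $\mathrm{seats}_t(p)=\mathbf 1[p\in M_t]$ and $\mathrm{seats}_t(v)=|M_t\cap P_{t,v}|$. Absent people and children have no share and no seats. For a person or child $i$, define
$$\mathrm{lag}(i;T,T')=\int_T^{T'}\big(\mathrm{share}_t(i)-\mathrm{seats}_t(i)\big)\,dt,\qquad \mathrm{lag}_T(i)=\mathrm{lag}(i;0,T).$$

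### 5.2 Persistent and Eventual Fairness

- **Persistently-Fair Representation (PFR):** $\mathrm{seats}_t(v)\ge\lfloor\mathrm{share}_t(v)\rfloor$ for all $t$ and $v$.
- **Eventually-Equitable Participation (EEP):** $\mathrm{lag}_T(p)/T\to0$ for every person $p$.
- **Eventually-Fair Representation (EFR):** $\limsup_T\mathrm{lag}_T(v)/T\le0$ for every child $v$.

These forms of EEP and EFR imply those of [16] whenever the limits used there exist. They also cover fluctuating shares and participants who come and go. EFR is one-sided because one member can count for several children.

For finite-time bounds we use the norm $\|X\|_\psi=\inf\{\lambda>0:\mathbb E\exp(|X|/\lambda)\le2\}$. If $\|X\|_\psi\le\lambda$, then $\mathbb E|X|\le\lambda$ and $\Pr[|X|>\alpha\lambda]\le2e^{-\alpha}$. By Bernstein's inequality, the average of $K$ independent mean-zero variables of norm at most $\lambda$ has norm $O(\lambda/\sqrt K)$ [18, Sections 2.7–2.8]. All implicit constants are absolute.

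## 6 The Balanced Sortition Protocol

### 6.1 Motivational Results

GFP itself is not fair without stabilization. Let $n=1$, and let $f$ have one child. It always contains Alice and Carol, and contains Bob during the middle half of every term. The floor never moves, so GFP acts only at integer times and never seats Bob. Alice and Carol together hold one seat against an average share of $5/6$, and EEP fails. The example also shows that a fair protocol must sometimes make a mid-term replacement that the floors do not force.

The next result explains why bounded lag needs a lottery and an oblivious history.

**Proposition 1.** *Let $b\ge2$ and $G\ge n$ be integers. Against any protocol satisfying PFR, some reactive history forces $|\mathrm{lag}_t(p)|>G/16$ for some person $p$ and some $t\le\lfloor bG^3/(64n)\rfloor+1$. The history changes only at the starts of terms and always has $n$ disjoint children of size $b$.*

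*Proof.* Use a pool of $bG$ people. Suppose that at the start of a term all lags lie in $[-G/16,G/16]$. Sort the pool by lag and cut it into $G$ consecutive groups of size $b$. The ranges of the lags within the groups sum to at most $G/8$. Take as children the $n$ groups of smallest range. Their ranges sum to at most $n/8$.

Each child has share $1$, so PFR gives it exactly one seat. Suppose its lags have mean $\mu$ and its seated member has lag $d$. During the term, the sum of its squared lags grows by $2(\mu-d)+1-1/b$. This is at least $1/2$ minus twice its range. Hence the sum of all squared lags grows by at least $n/4$ per term. While all lags stay in the interval, this sum is at most $bG^3/256$. ∎

For an integer $T\ge n^2$, taking $b=2$ and $G=\lfloor(nT)^{1/3}\rfloor$ forces absolute lag $\Omega((nT)^{1/3})$ by time $T$. Against a deterministic protocol, the history can be fixed in advance.

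### 6.2 Informal Overview

BSP keeps a *slate*, a list of assemblies that meet all floors and whose average matches the shares. A small change requires only a small repair of the slate. BSP draws $K$ entries from the slate and merges them into one assembly by a sequence of binary choices.

With independent choices, lag would grow like $\sqrt T$. Instead, a *balancer* sets the odds of each choice. It keeps a cloud of random walks and arranges for the accumulated error to be, up to small noise, three times the displacement of the cloud's center. Each walk is stationary, so the center does not drift away.

### 6.3 Protocol Preliminaries

**Assemblies as circulations.** Form a network whose nodes are $\sigma$, $\omega$, the people and the children. Its arcs, and the *fair circulation* $\varphi_t$ on them, are
$$\varphi_t(\sigma,p)=\mathrm{share}_t(p),\quad \varphi_t(p,v)=\mathrm{share}_t(p,v),\quad \varphi_t(v,\omega)=\mathrm{share}_t(v),\quad \varphi_t(\omega,\sigma)=k_t,$$
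where the arc $(p,v)$ exists when $p\in P_{t,v}$. When comparing different times, we let missing arcs carry zero.

A circulation $y$ is *admissible* if $\lfloor\varphi_t\rfloor\le y\le\lceil\varphi_t\rceil$ on every arc. A *rounding* of $y$ is an integral circulation between $\lfloor y\rfloor$ and $\lceil y\rceil$. Averages and roundings of admissible circulations are admissible.

An admissible integral $y$ defines the assembly $\{p:y(\sigma,p)=1\}$. This assembly has size $k_t$ and satisfies
$$\mathrm{seats}_t(v)\ge y(v,\omega)\ge\lfloor\mathrm{share}_t(v)\rfloor.\tag{1}$$
The arcs $(p,v)$ play the role of the colored seats of [16].

Let $I$ be the countable set of people and children in the history. The *profile* $z(y)\in\mathbb R^I$ lists the values $y(\sigma,p)$ and $y(v,\omega)$. The profiles of two admissible integral circulations differ by a $\{0,\pm1\}$-vector. This vector has $\ell_1$-norm at most $4n$, since each profile is nonnegative with sum $2k_t$.

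**Example.** Let $n=2$, with children $u=\{\text{Alice},\text{Bob}\}$ and $v=\{\text{Bob},\text{Carol}\}$. Each person has share $2/3$ and each child has share $1$. There are three admissible integral circulations. They give the seats of $(u,v)$ to (Alice, Bob), (Alice, Carol) and (Bob, Carol), and their average is the fair circulation.

A *cycle* is a circulation sending one unit around a simple cycle of the underlying undirected graph. It has value $-1$ on arcs traversed backwards. The following facts are standard.

**Lemma 2 (Cycles).**

1. *Every integral circulation is a sum of cycles, each agreeing with it in sign on the arcs the cycle uses.*
2. *The profile of a cycle has at most four nonzero entries, each $\pm1$. At most one person has entry $-1$.*
3. *Given a circulation $\varphi$ and an integer $D\ge1$, one can efficiently sample a circulation $\chi$ such that $D\chi$ is a rounding of $D\varphi$ and $\mathbb E\chi=\varphi$.*

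*Proof.* For (1), reverse the negative arcs and repeatedly remove a directed cycle. For (2), a cycle visits each of $\sigma$ and $\omega$ at most once and conserves flow there. For (3), no node meets exactly one non-integral arc of $D\varphi$, so the non-integral arcs, if any, contain a cycle. Push flow around it until an arc becomes integral, choosing the direction at random so that the expected push is zero. Then repeat. ∎

**Slates.** A *slate* for a circulation $\chi$ is a list $y_1,\dots,y_D$ of roundings of $\chi$ with average $\chi$.

**Lemma 3 (Slate repair).** *Let $D\chi$ and $D\chi'$ be integral circulations, and let $\Delta=\|\chi-\chi'\|_1$. A slate $(y_a)$ of length $D$ for $\chi$ can be turned deterministically into a slate $(y'_a)$ for $\chi'$ such that at most $5D\Delta$ entries change and*
$$\frac1D\sum_a\|z(y_a)-z(y'_a)\|_1\le17\Delta.$$

*Proof.* Measure the violation of a list by
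$$V=\sum_e\sum_a\mathrm{dist}\big(y_a(e),\,[\lfloor\chi'(e)\rfloor,\lceil\chi'(e)\rceil]\big).$$
Fix an arc $e$. The old values $y_a(e)$ differ by at most one and sum to $D\chi(e)$. Repeatedly increment a smallest value, or decrement a largest one, until the sum is $D\chi'(e)$. This takes $D|\chi(e)-\chi'(e)|$ steps and ends with all values in the required interval. So the old slate has $V\le D\Delta$.

Now add $D(\chi'-\chi)$ to the first entry of the old slate. The result is a list of integral circulations with average $\chi'$ and $V\le2D\Delta$.

Suppose $y_a(e)>\lceil\chi'(e)\rceil$ for some $a$ and $e$; a value below the floor is treated symmetrically. Since the average is $\chi'(e)$, some $b$ has $y_b(e)\le\lceil\chi'(e)\rceil-1$. By Lemma 2, some cycle $C$ through $e$ agrees in sign with $y_a-y_b$. Replace $y_a,y_b$ by $y_a-C,\ y_b+C$.

This keeps the average. On each arc of $C$, the larger of two distinct integers drops by one and the smaller rises by one. By convexity, no arc's contribution to $V$ increases. The contribution of $e$ drops by at least one.

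After at most $2D\Delta$ exchanges we have $V=0$. Each exchange alters two entries, and each of their profiles by at most $4$ in $\ell_1$. The initial addition alters at most $D\Delta$ entries, because $D\Delta$ is an integer, and alters a profile by at most $D\Delta$. Summing gives both bounds. ∎

**Balancers.** Let $L\ge1$ be an integer. An *$L$-urn* is a list $z_1,\dots,z_D\in\mathbb R^I$ whose pairwise differences are $\{0,\pm1\}$-vectors of $\ell_1$-norm at most $L$. We write $\bar z$ for its mean. Its *support* is the set of coordinates on which its entries are not all equal.

At each instant, a balancer is shown finitely many $L$-urns with disjoint supports. The family changes finitely often per term. The balancer holds one index $a^*$ for each urn, and its *error* is
$$\mathrm{err}_t=\sum_{\text{urns}}(z_{a^*}-\bar z)\in[-1,1]^I.$$

Let $r=1-1/(3L)$ and $\gamma=-\ln r$. Then $r^L\ge2/3$ and $1/(3L)\le\gamma\le1/(2L)$. Let $\Gamma$ be the product distribution on $\mathbb Z^I$ in which each coordinate equals $x$ with probability proportional to $r^{|x|}$. For an integer vector $u$ with $\|u\|_1\le L$, the Metropolis acceptance probability is
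$$A(g,u)=\min\Big\{1,\ r^{\sum_i(|g_i+u_i|-|g_i|)}\Big\}\in[2/3,1].$$
The balancer follows three rules.

**B1. Particles.** During term $j$ it stores $m_j$ *particles* in $\mathbb Z^I$, where $m_j$ is the least power of two that is at least $j^2$. The first particle is drawn from $\Gamma$, with each coordinate sampled when first needed. When $m_j$ grows, all particles are duplicated equally.

**B2. Odds.** For an urn, put
$$\beta_a(g)=\frac1D\sum_b\big(A(g,z_a-z_b)-A(g,z_b-z_a)\big),\qquad \pi_a=\frac{1+3\bar\beta_a}{D},$$
where $\bar\beta_a$ is the average of $\beta_a$ over the particles. Since $|\beta_a|\le1/3$ and $\sum_a\beta_a=0$, the *odds* $\pi$ form a distribution with $\pi_a\le2/D$.

We require that at each instant, conditionally on the balancer's past up to the start of the term, the held indices are independent and distributed according to their odds. Indices at different instants of a term may be coupled in any way.

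**B3. Update.** At the end of the term, each particle $g$ independently picks a uniformly random instant of that term. For each urn shown at that instant, with held index $a^*$, it independently adds $z_a-z_b$ with probability
$$w_{ab}=\frac1D\left(\frac{A(g,z_a-z_b)}{D}+\frac{\mathbf 1[a=a^*]-\pi_a}{3}\right),$$
and adds nothing with the remaining probability. These numbers are nonnegative because $A/D\ge2/(3D)\ge\pi_a/3$. Their sum is an average of values of $A$, so it is at most one.

**Lemma 4 (Balancing).** *Suppose the urns shown at all times are fixed independently of the balancer's random choices. Then every held index is uniformly distributed, so $\mathbb E\,\mathrm{err}_t=0$. Moreover, for all $i\in I$ and $T\le T'$,*
$$\Big\|\int_T^{T'}\mathrm{err}_t(i)\,dt\Big\|_\psi\le48L.$$

*Proof.* **Claim 1: every particle has distribution $\Gamma$.** Condition on the past up to the start of a term, and on the instant a given particle picks. Averaging $w_{ab}$ over $a^*\sim\pi$ gives $A(g,z_a-z_b)/D^2$. This is a Metropolis step for $\Gamma$ with a symmetric proposal, and it does not depend on the other particles.

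Each such step reads and alters only its urn's support. The supports are disjoint and the held indices are independent. The particle therefore undergoes a composition of fixed kernels that preserve $\Gamma$. Averaging over the instant and using induction over terms proves the claim.

The distribution $\Gamma$ is symmetric and $A(-g,u)=A(g,-u)$. Hence $\beta_a$ is odd and $\mathbb E\pi_a=1/D$. This proves the first assertion.

**Claim 2: the center of the particles follows the error.** Now condition also on all indices held during the term. At a given instant, the expected displacement of a particle $g$ due to one urn is
$$\sum_{a,b}w_{ab}(z_a-z_b)=\frac1D\sum_a\beta_a(g)z_a+\frac13\Big(z_{a^*}-\sum_a\pi_az_a\Big).$$
By B2, the first summand averages over the particles to $\frac13(\sum_a\pi_az_a-\bar z)$. The whole expression thus averages to $\frac13(z_{a^*}-\bar z)$.

Let $\bar g_j$ be the mean of the particles in term $j$. Summing over urns and averaging over the instant gives
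$$\bar g_{j+1}-\bar g_j=\frac13\int_{j-1}^{j}\mathrm{err}_t\,dt+\xi_j,\tag{2}$$
where $\xi_j$ has conditional mean zero.

**Tail bounds.** Under the same conditioning, the particles move independently, each by at most one in coordinate $i$. Hoeffding's lemma bounds the conditional expectation of $\exp(\theta\xi_j(i))$ by $\exp(\theta^2/(2m_j))$. Since $\sum_j1/m_j<2$, any sum $X$ of consecutive $\xi_j(i)$ satisfies $\mathbb E\exp(\theta X)\le\exp(\theta^2)$ for all real $\theta$. Therefore
$$\mathbb Ee^{|X|/3}\le\big(\mathbb Ee^{2|X|/3}\big)^{1/2}\le\big(2e^{4/9}\big)^{1/2}<2,$$
so $\|X\|_\psi\le3$.

For $g\sim\Gamma$ we have $\mathbb Ee^{\gamma|g_i|/2}=\tanh(\gamma/2)/\tanh(\gamma/4)\le2$. By Claim 1 and the triangle inequality, $\|\bar g_j(i)\|_\psi\le2/\gamma\le6L$.

Sum (2) over the whole terms in $[T,T']$. The left side telescopes, so the integral over those terms has norm at most $3(6L+6L+3)$. The at most two partial terms add at most $2/\ln2<3$. The total is at most $36L+12\le48L$. ∎

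**Lemma 5 (Stable odds).** *Let $(z_a)$ and $(z'_a)$ be $L$-urns of length $D$. Put $\eta_a=\|z_a-z'_a\|_1$, and let $\eta$ be the average of the $\eta_a$. For the same particles, the odds of the two urns are within total variation distance $3\eta/L$.*

*Proof.* The function $A(g,\cdot)$ is $\gamma$-Lipschitz in $\ell_1$. Hence $|\beta_a(g)-\beta'_a(g)|\le2\gamma(\eta_a+\eta)$. It follows that $\frac12\sum_a|\pi_a-\pi'_a|\le6\gamma\eta\le3\eta/L$. ∎

### 6.4 Protocol Rules

Let $K=2^h$. BSP($K$) uses $K$ *drawing balancers* with $L=4n$ and $h$ *merging balancers* with $L=4$. All have independent randomness. Initially $D=1$ and the slate consists of the zero circulation.

Term starts and changes cut time into *periods* $s=1,2,\dots$, each of length at most one. At the start $t$ of period $s$, BSP applies the following rules.

**S1. Fix a grid.** Double $D$ until it is at least $s^2(|P_t|+1)$ times the number of arcs. With fresh randomness, sample $\chi$ from $\varphi_t$ by Lemma 2(3). Then $\chi$ is admissible.

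**S2. Repair the slate.** Duplicate its entries equally until there are $D$ of them. Turn it into a slate for $\chi$ by Lemma 3.

**S3. Draw.** Show each drawing balancer the urn $z(y_1),\dots,z(y_D)$.

- At the start of a term, it draws a fresh index from its odds.
- At a mid-term change, it first passes to a uniformly random copy of its entry, if entries were duplicated. It then updates its index by a maximal coupling of the old and new odds. Thus the index changes with probability equal to their total variation distance.

Let $x_h$ be the average of the $K$ held entries.

**S4. Merge.** For $l=h,\dots,1$, the circulation $2^lx_l$ is integral, so every node meets an even number of its odd-valued arcs. Partition these arcs into cycles by a fixed rule. For each cycle $C$, show merging balancer $l$ the urn with entries $z(C)/2$ and $-z(C)/2$. It draws from these urns independently, giving signs $\epsilon_C$. Set
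$$x_{l-1}=x_l+2^{-l}\sum_C\epsilon_CC.$$
Finally, seat the assembly of $x_0$. If a mid-term change leaves $x_h$ unaltered, keep all previous urns and signs of S4 instead.

**Remark.** The cycles of one level are arc-disjoint, so their urns have disjoint supports, and they are $4$-urns by Lemma 2(2). Rule S3 meets requirement B2 because duplication splits each entry's odds equally. Rule S4 meets it because the decision to keep the signs does not depend on any merging balancer. Each period takes a number of arithmetic operations polynomial in $s$, $K$ and the largest configuration so far.

## 7 Fairness Analysis of BSP

Fix an oblivious history. We apply Lemma 4 conditionally, as follows. Given the randomness of S1, all slates are fixed. The lemma then applies to each drawing balancer, and these balancers are independent. Given also the randomness of S3 and of the merging balancers above level $l$, all urns of level $l$ are fixed. The lemma then applies to merging balancer $l$. Zero means and uniform bounds on $\|\cdot\|_\psi$ remain valid when the conditioning is removed.

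Let $\mathrm{err}^\kappa_t$ and $\widehat{\mathrm{err}}{}^{\,l}_t$ be the errors of the drawing and merging balancers. The rules give, at every time $t$,
$$z(x_0)-z(\varphi_t)=\big(z(\chi)-z(\varphi_t)\big)+\frac1K\sum_{\kappa=1}^K\mathrm{err}^\kappa_t+\sum_{l=1}^h2^{1-l}\,\widehat{\mathrm{err}}{}^{\,l}_t.\tag{3}$$

**Proposition 6 (Floors and equal chances).** *BSP always seats $k_t$ people and satisfies PFR. Moreover, $\Pr[p\in M_t]=\mathrm{share}_t(p)$ for all $p$ and $t$.*

*Proof.* The slate entries are admissible, and hence so is $x_h$. Level $l$ moves each odd multiple of $2^{-l}$ to an adjacent multiple of $2^{1-l}$ and leaves other values alone. Thus $x_0$ is a rounding of $x_h$, so it is admissible and (1) applies. Every summand on the right of (3) has mean zero, which gives the probabilities. ∎

**Proposition 7 (Lag).** *For every $i\in I$ and $T\le T'$, the variable*
$$Y_i=\int_T^{T'}\big(z(\varphi_t)-z(x_0)\big)_i\,dt$$
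*has $\|Y_i\|_\psi=O(1+n/\sqrt K)$. For people, $\mathrm{lag}(p;T,T')=Y_p$. For children, $\mathrm{lag}(v;T,T')\le Y_v$.*

*Proof.* Integrate coordinate $i$ of (3), and consider the three summands in turn.

The first is at most $1/s^2$ in absolute value during period $s$. Its integral is therefore less than $2$ in absolute value.

Given the randomness of S1, the second gives an average of $K$ independent mean-zero variables of norm at most $192n$. It has norm $O(n/\sqrt K)$.

The third has norm at most $\sum_l2^{1-l}\cdot192\le384$.

The triangle inequality gives the bound. The statements about lag follow from the definitions and (1). ∎

**Corollary 8 (Eventual fairness).** *Almost surely, every person $p$ and child $v$ have $|\mathrm{lag}_T(p)|$ and $\mathrm{lag}_T(v)$ at most $O((1+n/\sqrt K)\log T)$ for all sufficiently large $T$. In particular, EEP and EFR hold.*

*Proof.* Let $\lambda$ be the bound of Proposition 7, and fix $i$. For the window $[0,j]$ we have $\Pr[|Y_i|>2\lambda\ln j]\le2/j^2$. By the Borel–Cantelli lemma, almost surely this occurs for only finitely many integers $j$. Between integer times, $Y_i$ moves by at most one. Finally, $I$ is countable. ∎

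**Proposition 9 (Mid-term replacements).** *A mid-term change of size $\varepsilon$ alters the assembly with probability $O(Kn\varepsilon)$. If $K=1$, it unseats $O(n\varepsilon)$ members in expectation.*

*Proof.* We first bound the distance between the two fair circulations $\varphi$ and $\varphi'$. By symmetry, assume $|P|\le|P'|$. Then the assembly sizes satisfy $k\le k'$, and the personal shares satisfy $\rho\ge\rho'$, where we take $\rho=1$ if $P$ is empty.

Let $N_0$ be the number of unaffected people in $P'$, so $|P'|-N_0\le c$. On the arcs $(p,v)$, the total difference is at most
$$(k-N_0\rho)+(k'-N_0\rho')+N_0(\rho-\rho')\le2\rho'(|P'|-N_0)\le2n\varepsilon.$$
Each of the other three kinds of arcs carries sums of these values over disjoint sets. Hence $\|\varphi-\varphi'\|_1\le8n\varepsilon$.

Since $c\ge\max(1,|P'|-|P|)$, we have $\varepsilon\ge1/(|P|+1)$. Rule S1 therefore moves each of the two fair circulations by at most $\varepsilon$ in $\ell_1$. So Lemma 3 is applied with $\Delta\le10n\varepsilon$, and the average change of a profile is $\eta\le17\Delta$.

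Consider one drawing balancer, and condition on its particles and on the two slates. By Lemma 5, its index changes with probability at most $3\eta/(4n)$. Since $\pi_a\le2/D$, its old index points to an altered entry with probability at most $10\Delta$. If neither happens for any drawing balancer, then $x_h$ and the assembly are unaltered. A union bound gives the first assertion.

If $K=1$, the assembly is the held entry. At most $n$ members leave if the index changes, and at most $\eta_a$ leave if it stays at $a$. The expected number is at most
$$n\cdot\frac{3\eta}{4n}+\sum_a\pi_a\eta_a\le3\eta=O(n\varepsilon).\qquad∎$$

Together, these results give the main theorem.

**Theorem 10 (BSP is fair without stabilization).** *Let $K$ be a power of two. In every oblivious history, with children of any sizes and overlaps, BSP($K$) has the following properties.*

1. *PFR always holds. At every instant, each $p\in P_t$ is seated with probability exactly $\min(1,n/|P_t|)$.*
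2. *There is $\lambda=O(1+n/\sqrt K)$, independent of the history, such that for every person $p$, child $v$, window $[T,T']$ and $\alpha\ge0$,*
$$\Pr\big[|\mathrm{lag}(p;T,T')|>\alpha\lambda\big]\le2e^{-\alpha},\qquad \Pr\big[\mathrm{lag}(v;T,T')>\alpha\lambda\big]\le2e^{-\alpha}.$$
3. *EEP and EFR hold almost surely.*
4. *A mid-term change of size $\varepsilon$ alters the assembly with probability $O(Kn\varepsilon)$. For $K=1$, it unseats $O(n\varepsilon)$ members in expectation.*

**Remark (Optimality).** For $K\ge n^2$ the scale is $O(1)$, so the expected time-averaged error is $O(1/T)$. No protocol does better in order of magnitude. With a fixed population of $2n$, every person has absolute lag at least $1/2$ after any odd number of terms.

For $K=1$, the number of removals is optimal up to a constant among protocols with equal chances. If an $\varepsilon$ fraction of a population of size at least $n$ departs, then $\varepsilon n$ members depart in expectation.

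## 8 Reactive Federations

Assemblies may themselves decide who joins or leaves, so a history can depend on the lottery. Proposition 1 rules out uniformly bounded lag in this case. Stabilization is nevertheless unnecessary.

Call an integral circulation $y$ *feasible* if $y(\omega,\sigma)=k_t$, all arcs at people carry $0$ or $1$, and
$$y(v,\omega)\in\{\lfloor\mathrm{share}_t(v)\rfloor,\ \lfloor\mathrm{share}_t(v)\rfloor+1\}\quad\text{for every }v.$$
Absent children are treated as empty children with share zero.

The protocol maintains a feasible $y_t$ and seats its assembly. At the start of term $j$, it computes
$$d=\int_0^{j-1}\big(z(\varphi_t)-z(y_t)\big)\,dt.$$
At that time, and at each change during the term, it selects a feasible $y$ maximizing $\langle d,z(y)\rangle$. Among the maximizers, it takes one closest in $\ell_1$ to the previous circulation. This is a minimum-cost flow computation.

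**Theorem 11.** *In every history, oblivious or reactive, this deterministic protocol satisfies PFR, and*
$$|\mathrm{lag}_T(p)|\le2\sqrt{n\lceil T\rceil},\qquad \mathrm{lag}_T(v)\le2\sqrt{n\lceil T\rceil}$$
*for all $p$, $v$ and $T$. In particular, it satisfies EEP and EFR. A mid-term change that affects $c$ people and moves the floors from $\ell_v$ to $\ell'_v$ unseats at most $c+\sum_v|\ell_v-\ell'_v|$ members.*

*Proof.* PFR follows as in (1). By Lemma 2(3) with $D=1$, the circulation $\varphi_t$ is a convex combination of feasible ones. Hence $\delta_t=z(\varphi_t)-z(y_t)$ satisfies $\langle d,\delta_t\rangle\le0$. Also $\|\delta_t\|_\infty\le1$ and $\|\delta_t\|_1\le4n$, so $\|\delta_t\|_2^2\le4n$.

The integral $\delta$ of $\delta_t$ over any initial part of the term therefore satisfies $\|d+\delta\|_2^2\le\|d\|_2^2+4n$. Induction over terms gives the lag bounds.

Now let $y$ and $y'$ be the circulations before and after a mid-term change. Decompose $y'-y$ into cycles by Lemma 2(1). Every unseated member lies on one of these cycles, and each cycle unseats at most one member.

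No cycle $C$ has both $y+C$ feasible before the change and $y'-C$ feasible after it. Otherwise the optimality of $y$ would give $\langle d,z(C)\rangle\le0$. Then $y'-C$ would be a maximizer closer to $y$ than $y'$ is. Both $y+C$ and $y'-C$ lie between $y$ and $y'$ on every arc, so the violation must occur on an arc whose bounds changed.

At any person, $y'-y$ is nonzero on at most two arcs, with values $\pm1$. So each person lies on at most one cycle, and at most $c$ cycles meet affected people.

Consider any other cycle $C$ that unseats someone. It does not use $(\omega,\sigma)$. If it did, the assembly would have shrunk, so the whole new population would be seated. The unseated member would then have departed and would be affected.

The violation for $C$ is thus on some arc $(v,\omega)$. Suppose $C$ has value $+1$ there; the other sign is symmetric. Then $y(v,\omega)=\ell_v+1$ or $y'(v,\omega)=\ell'_v$. In both cases $y'(v,\omega)-y(v,\omega)\le\ell'_v-\ell_v$. Hence at most $|\ell'_v-\ell_v|$ cycles use this arc. Summing over $v$ completes the proof. ∎

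## 9 Outlook

All three fairness objectives can be met in a federation that never stops changing. Several questions remain open.

- **Both optima at once.** BSP attains constant lag and $O(\varepsilon n)$ removals at different values of $K$. Can one protocol attain both?
- **Reactive histories.** For $T\ge n^2$, the best worst-case lag up to time $T$ lies between $\Omega((nT)^{1/3})$ and $O(\sqrt{nT})$. Its exact order is open.
- **Constants.** The constants in Theorem 10 are large and unoptimized. They would have to be reduced for the bounds to be informative over a few dozen terms.
- **Staggered terms and upward mobility.** We do not give substitutes full terms of their own, nor do we favor veterans of child assemblies as proposed in [16].

## References

[1] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[2] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, O. Waarts. Fairness in scheduling. *Journal of Algorithms* 29, 1998.

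[3] D. J. Altschuler, K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

[4] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.

[5] N. Bansal, M. Prabhu, S. Singla, S. M. Sundaram. The cube-root phenomenon in online carpooling. arXiv:2609.21348, 2026.

[6] S. Bhattacharya, P. Kiss, A. Sidford, D. Wajc. Near-optimal dynamic rounding of fractional matchings in bipartite graphs. arXiv:2306.11828, 2023.

[7] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[8] A. Blum, C. Burch, A. Kalai. Finely-competitive paging. FOCS 1999.

[9] J. Cembrano, J. Correa, S. M. Griesbach, V. Verdugo. Online proportional apportionment. arXiv:2510.14752, 2025.

[10] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53, 2006.

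[11] D. Halpern, A. D. Procaccia, E. Shapiro, N. Talmon. Federated assemblies. arXiv:2405.19129, 2024.

[12] Y. H. Kalayci, E. Micha. Temporal panel selection in ongoing citizens' assemblies. arXiv:2602.16194, 2026.

[13] J. Kulkarni, V. Reis, T. Rothvoss. Optimal online discrepancy minimization. STOC 2024.

[14] Y. Lei. Online carpooling against an oblivious adversary. arXiv:2611.00388, 2026.

[15] Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. ITCS 2022.

[16] E. Shapiro, N. Talmon. Grassroots federation: Fair democratic governance at scale. arXiv:2505.02208; abridged version in AAMAS 2026.

[17] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 1986.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
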